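\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\diamondsuit}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LQ}{\mathcal{L}_Q}
\newcommand{\LQm}{\mathcal{L}^{\mu}_Q}
\newcommand{\Inv}{\mathrm{Inv}}

\begin{document}

\title{Lower Bounds for Schematic Axiomatizations of Covariant-Contravariant Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantifiers over covariant-contravariant refinements, which include the refinement and simulation quantifiers, have been axiomatized by infinite families of laws for the cover operator and for fixed points. This paper shows that neither family can be replaced by finitely many ordinary schematic axioms and rules, even if these carry consistency side conditions. For every non-empty set of non-trivial quantifiers, the fixed-point-free logic has no sound and complete system with a bounded number of metavariables and quantifiers per rule. The corresponding $\mu$-calculus, in which no fixed-point variable may occur free under a quantifier, has no such system even when all cover laws and the whole modal $\mu$-calculus are granted. The restriction to ordinary rules is necessary for the first result: one rule with a fresh-letter condition yields a finite complete system for the fixed-point-free logic.
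\end{abstract}

\section{Introduction}
A refinement quantifier lets a modal formula speak about the implementations of a specification. Bozzelli et al.~\cite{Boz} axiomatized refinement modal logic (RML) and its single-agent $\mu$-calculus. Covariant-contravariant refinement (CC-refinement)~\cite{Fab09} is a more general preorder, under which an implementation may gain transitions for some actions and lose transitions for others. Xing, Zhu and Zhang~\cite{XZZ} axiomatized the resulting modal logic CCRML, and Xing~\cite{Xing} proposed an axiom system for its $\mu$-calculus CCRML$^{\mu}$. More recently, van Ditmarsch et al.~\cite{vD} treated the simulation quantifier, and removed the consistency side conditions of~\cite{XZZ} for it by adding further operators to the language.

None of these systems is a finite list of schemata. Each has a law for every number of formulas under the cover operator. With fixed points, a quantifier must also be moved across a fixed point whose body is in disjunctive form, and there are infinitely many such forms. By contrast, finitely many reduction schemata suffice for public announcement logic~\cite{Plaza}. Since one inference rule can do the work of infinitely many axioms, it is natural to ask whether the infinite families are needed. To our knowledge this has not been settled even for single-agent RML.

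This paper proves that they are needed. We consider schematic rules, with axioms as the rules without premises, which may carry provability and consistency side conditions of the kind used in~\cite{Xing}. The \emph{width} of a rule counts its metavariables and its quantified subschemata; its size is otherwise unrestricted. The following holds for every non-empty set of CC-refinement quantifiers other than the trivial one given by bisimilarity.
\begin{enumerate}
\item For every $k$, some valid fixed-point-free formula cannot be derived from all the sound rules of width at most $k$ taken together (Theorem~\ref{thm:main}~(1)). In particular, RML, simulation modal logic and CCRML have no finite schematic axiomatization.
\item Fixed points are a second obstruction. For every $k$, some valid formula about invariants remains underivable when all cover laws and the whole modal $\mu$-calculus are added to those rules (Theorem~\ref{thm:main}~(2)). Here formulas and schemata have no fixed-point variable free under a quantifier. Without this restriction the usual unfolding axiom is unsound (Example~\ref{ex}).
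\item If a side condition may require a letter to be fresh, the fixed-point-free logic does have a finite sound and complete system (Theorem~\ref{thm:fin}). So the first result cannot be extended to such rules.
\end{enumerate}

The closest earlier negative result is that CC-simulation equivalence of process terms need not have a finite equational axiomatization when there are bivariant actions~\cite{Fab10}. It concerns neither quantifiers nor fixed points. Our counting step, that few variables cannot separate many siblings, is familiar from non-finite axiomatizability proofs for logics closed under substitution~\cite{MSS,Ham}. The present logics are not closed under substitution, and we allow arbitrary sound rules. We therefore let the quantifiers range over the models that omit a certain configuration, and retract all models onto this class by a definable pruning which depends on the rule instance at hand. Formulas are translated along the pruning as in arrow update logic~\cite{KR}. The use of a fresh letter in the third result follows the non-orthodox rules of Gabbay and Venema~\cite{Gab,Ven}.

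Section~\ref{sec:logic} fixes the languages and their semantics. Section~\ref{sec:ax} defines the rules, proves the two lower bounds and gives the finite system. Section~\ref{sec:dis} discusses what remains open.

\section{CC-refinement quantifiers and fixed points}\label{sec:logic}
Let $A$ be a finite set of actions and $Atom$ a countably infinite set of letters. For $P\subseteq Atom$, a \emph{$P$-model} consists of a non-empty set of states, a relation $\xrightarrow{d}$ for each $d\in A$, and a valuation assigning a subset of $P$ to each state. A \emph{model} is an $Atom$-model, and $M|P$ is its restriction to the letters in $P$. A \emph{leaf} is a state without successors. A state satisfying $\varphi$ is called a \emph{$\varphi$-state}.

\begin{definition}[CC-refinement~\cite{Fab09}]
A \emph{signature} is a pair $\sigma=(A_1,A_2)$ of disjoint subsets of $A$, not both empty. The actions in $A_1$ are \emph{covariant}, those in $A_2$ are \emph{contravariant}, and the others are \emph{bivariant}. A relation $\mathcal Z$ between two $P$-models is a \emph{$\sigma$-refinement} if, whenever $u\mathcal Zv$,

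\noindent\textbf{(atoms)} $u$ and $v$ have the same valuation;

\noindent\textbf{(forth)} if $d\notin A_2$ and $u\xrightarrow{d}u'$, then $v\xrightarrow{d}v'$ and $u'\mathcal Zv'$ for some $v'$;

\noindent\textbf{(back)} if $d\notin A_1$ and $v\xrightarrow{d}v'$, then $u\xrightarrow{d}u'$ and $u'\mathcal Zv'$ for some $u'$.

\noindent If such a relation links $u$ to $v$, we write $M,u\succeq_\sigma N,v$ and say that $v$ \emph{refines} $u$.
\end{definition}

The relation $\succeq_\sigma$ is a preorder containing bisimilarity. Throughout the paper, $Q$ is an arbitrary non-empty set of signatures.

\begin{definition}[Languages $\LQm$ and $\LQ$]
The expressions of $\LQm$ are given by
\[\varphi::=\bot\mid r\mid q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_d\varphi\mid\exists_\sigma\varphi\mid\mu q.\varphi ,\]
where $r\in Atom$, $d\in A$, $\sigma\in Q$, and $q$ belongs to a separate set of fixed-point variables. In $\mu q.\varphi$ the variable $q$ must occur positively, and $\exists_\sigma$ is applied only to expressions without free variables. A \emph{formula} is an expression without free variables. The fixed-point-free fragment is denoted by $\LQ$.
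\end{definition}

We put $M,u\models\exists_\sigma\varphi$ if $M,u\succeq_\sigma N,v$ and $N,v\models\varphi$ for some $(N,v)$. The other clauses are those of the modal $\mu$-calculus, with quantified subformulas acting as letters. The operators $\D_d$, $\forall_\sigma$ and $\nu$ are the usual duals, and $\nabla_d\Phi\triangleq\Box_d\bigvee\Phi\wedge\bigwedge_{\varphi\in\Phi}\D_d\varphi$.

The choice $Q=\{(\emptyset,\{a\}):a\in A\}$ gives RML, and $Q=\{(A,\emptyset)\}$ gives simulation modal logic. The signatures with both components non-empty give CCRML. For this last choice, $\LQm$ is a fragment of the language of~\cite{Xing}, where a bound variable may occur under a quantifier and is then treated as a letter. The next example explains why we work in the fragment.

\begin{example}\label{ex}
Work in the language of~\cite{Xing}, and let $b$ be contravariant for $\exists$.

(1) For $\varphi=\Box_b\bot\vee\exists q$, the formula $\mu q.\varphi$ is equivalent to $\Box_b\bot$, because $\exists q$ is equivalent to $q$. But $\varphi[\mu q.\varphi/q]$ is valid, because $\exists\Box_b\bot$ is. So the unfolding axiom $\varphi[\mu q.\varphi/q]\to\mu q.\varphi$ fails.

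(2) For $\delta=\D_b(q\wedge\Box_b\bot)$, the formula $\nu q.\delta$ is unsatisfiable. But $\exists\delta$ is equivalent to $\D_bq$, so $\nu q.\exists\delta$ holds on a $b$-loop. So the crossing law $\exists\nu q.\delta\leftrightarrow\nu q.\exists\delta$ fails.

Thus the schemata $\mathbf{F1}$ and $\mathbf{CCR}^{\nu}$ in Table~1 of~\cite{Xing} need restrictions. The soundness proof given there for $\mathbf{CCR}^{\nu}$ assumes a disjunctive body, which the body in (2) is not.
\end{example}

\begin{definition}[Relative satisfaction]
Let $\C$ be a class of $P$-models. For $M\in\C$ and formulas over $P$, the relation $M,u\models_\C\varphi$ is defined like $\models$, except that the quantifiers range over models in $\C$ only. A formula is \emph{$\C$-valid} if it holds in this sense at all states of all models in $\C$.
\end{definition}

Bisimilar states have the same refinements. Hence $\models_\C$, like $\models$, is invariant under bisimulation. When $\C$ consists of all $P$-models we omit the subscript, which is harmless by the following proposition.

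\begin{proposition}\label{prop:letters}
If $\varphi$ is a formula over $P$, then $M,u\models\varphi$ iff $M|P,u\models\varphi$.
\end{proposition}
\begin{proof}
We use induction on the nesting of quantifiers. Restriction to $P$ preserves refinements. So it suffices to show that, if $\mathcal Z$ witnesses $M|P,u\succeq_\sigma N,v$, then $(M,u)$ has a $\sigma$-refinement whose restriction to $P$ is bisimilar to $(N,v)$.

Add to $N$ the pairs $(w,t)\in\mathcal Z$ as new states, each with the valuation of $w$ in $M$. Put $(w,t)\xrightarrow{d}(w',t')$ if $w\xrightarrow{d}w'$ and $t\xrightarrow{d}t'$. For covariant $d$, also put $(w,t)\xrightarrow{d}t'$ if $t\xrightarrow{d}t'$. Relating $w$ to $(w,t)$ gives a $\sigma$-refinement. Relating both $(w,t)$ and $t$ to $t$ gives a bisimulation over $P$. Thus the state $(u,v)$ is as required.
\end{proof}

\begin{definition}[Cover laws]
Let $\sigma=(A_1,A_2)\in Q$ and $d_1,\dots,d_m\in A$. The \emph{cover law} $\mathbf{Cov}_m$ is
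\[\exists_\sigma\Bigl(\bigwedge_{d\in A}\Box_d\zeta_d\wedge\bigwedge_{i=1}^m\D_{d_i}\psi_i\Bigr)\ \leftrightarrow\
\bigwedge_{d\notin A_2}\Box_d\exists_\sigma\zeta_d\wedge\bigwedge_{i:\,d_i\notin A_1}\D_{d_i}\exists_\sigma(\psi_i\wedge\zeta_{d_i}),\]
provided that $\psi_i\wedge\zeta_{d_i}$ is quantifier-free and satisfiable whenever $d_i\in A_1$.
\end{definition}

These are the laws for $\nabla$ of~\cite{Boz,XZZ,Xing,vD}, written with boxes and diamonds. We need them in a relative form. A class $\C$ is \emph{closed under new roots} if it contains every $P$-model obtained from a disjoint union of members of $\C$ by adding one state without incoming edges.

\begin{proposition}\label{prop:cover}
Let $\C$ be closed under new roots. An instance of $\mathbf{Cov}_m$ over $P$ is $\C$-valid if the formulas in its proviso are satisfiable in $\C$. In particular, all cover laws are valid.
\end{proposition}
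\begin{proof}
From left to right, use \textbf{(forth)} and \textbf{(back)}. Suppose that the right-hand side holds at $u$. Choose pointed models in $\C$ as follows. For each $d\notin A_2$ and each $d$-successor of $u$, choose a refinement of it satisfying $\zeta_d$. For each $i$, choose a model of $\psi_i\wedge\zeta_{d_i}$, which refines a $d_i$-successor of $u$ if $d_i\notin A_1$. Join these models, by the respective actions, to a new root with the valuation of $u$. This root refines $u$ and satisfies the formula under the quantifier.
\end{proof}

\section{Axiom systems}\label{sec:ax}
In this section $\mathcal L$ is either $\LQ$ or $\LQm$. A \emph{schema} is built like a formula of $\mathcal L$, with metavariables in place of letters. Each metavariable has one of the sorts \emph{propositional}, \emph{quantifier-free} and \emph{arbitrary}. An \emph{assignment} $\tau$ gives each metavariable a formula of $\mathcal L$ of its sort, and $\tau\Theta$ is the resulting instance of the schema $\Theta$.

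\begin{definition}[Rule, width]\label{def:rule}
A \emph{rule} consists of finitely many schemata as premises (possibly none), a schema as conclusion, and side conditions of the following kinds:

\noindent\textbf{(i)} any condition on the values of the propositional metavariables;

\noindent\textbf{(ii)} ``$\tau\Psi$ is valid'' or ``$\tau\Psi$ is not valid'', where the schema $\Psi$ contains neither quantifiers nor metavariables of the arbitrary sort.

\noindent An assignment meeting the side conditions is \emph{legal}. The rule is \emph{sound} if every legal assignment that makes the premises valid makes the conclusion valid. The \emph{components} of a rule or schema are its metavariables and its subschemata of the form $\exists_\sigma\Theta$. The \emph{width} of a rule is the number of its distinct components, including those in the side conditions.
\end{definition}

Conditions of kind \textbf{(i)} can say that certain values are letters, are distinct, or are particular letters. By the completeness of $\textit{\textbf{K}}^{\mu}$~\cite{Wal}, those of kind \textbf{(ii)} are the conditions $\vdash_{\textit{\textbf{K}}^{\mu}}$ and $\nvdash_{\textit{\textbf{K}}^{\mu}}$ of~\cite{Xing}. Each cover law is a rule, whose width grows with $m$.

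Every derivation may also use the following \emph{base}, regardless of width:
\begin{itemize}
\item all substitution instances in $\mathcal L$ of valid quantifier-free formulas;
\item modus ponens, necessitation for $\Box_d$, and replacement of provably equivalent formulas;
\item in $\LQm$, Kozen's rule~\cite{Koz}: from $\varphi[\psi/q]\to\psi$ infer $\mu q.\varphi\to\psi$.
\end{itemize}
For every class $\C$, the axioms of the base are $\C$-valid and its rules preserve $\C$-validity.

\subsection{Technical preliminary}\label{subsec:pre}
Fix $k\geq1$. We first define two valid formulas, and then the classes of models in which they will fail.

Choose $A_1$ minimal under inclusion among the first components of the members of $Q$, and put $B\triangleq A-A_1$. We fix a signature $\sigma_0\in Q$ and an action $c$ as follows.

\smallskip
\noindent\textbf{Case I.} If $(A_1,\emptyset)\notin Q$, take any $\sigma_0=(A_1,A_2)\in Q$ and any $c\in A_2$.

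\noindent\textbf{Case II.} If $(A_1,\emptyset)\in Q$, take $\sigma_0=(A_1,\emptyset)$ and any $c\in A_1$.
\smallskip

\noindent If $(A_1',A_2')\in Q$ and $A_1'\cup A_2'\subseteq A_1$, then minimality gives $(A_1',A_2')=(A_1,\emptyset)$. Hence
\begin{equation}\label{eq:B}
\text{each $\sigma\in Q$, except $\sigma_0$ in Case II, has a non-bivariant action in $B$.}
\end{equation}

\begin{definition}[Bush]
A \emph{bush} over a finite set of letters consists of a root valuation and, for each action $d$, a set of valuations called its \emph{$d$-leaves}. We regard it as a pointed tree of height at most one. A state is \emph{low} if no path of length two starts at it.
\end{definition}

There are finitely many bushes over a given finite set of letters. Each bush $y$ has a basic modal formula $\chi_y$ which holds exactly at the states bisimilar to $y$ over these letters. All such states are low.

Let $P_0\triangleq\{s,p_0,\dots,p_k\}$ and $n\triangleq2^{k+1}$, and list the subsets of $\{p_0,\dots,p_k\}$ as $K_1,\dots,K_n$. Let $x_j$ be the bush over $P_0$ with root valuation $K_j$, with the single $d$-leaf $\emptyset$ for each $d\in B$, and with no other leaves. For any bush $y$, let $y^{d,-}$ be obtained by removing all $d$-leaves, and $y^{d,+}$ by adding the $d$-leaf $\{p_0\}$. Put
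\[\Y_0\triangleq\{x_j^{d,-}:1\le j\le n,\ d\in B\}\cup\{x_j^{d,+}:1\le j\le n,\ d\in B\cup\{c\}\}.\]
Let $\pi_j$ be the conjunction of literals over $P_0$ that describes $K_j$; it contains $\neg s$. Put $\rho_y\triangleq\pi_j\wedge\Box_d\bot$ for $y=x_j^{d,-}$, and $\rho_y\triangleq\pi_j\wedge\D_dp_0$ for $y=x_j^{d,+}$. Among the bushes in $\Y_0\cup\{x_1,\dots,x_n\}$, only $y$ satisfies $\rho_y$.

\begin{definition}[The formulas $\xi_k$ and $\xi^\nu_k$]
Put
\[\alpha\triangleq s\wedge\bigwedge_{y\in\Y_0}\bigl(\D_c\chi_y\wedge\Box_c(\rho_y\to\chi_y)\bigr),\qquad
\alpha^+\triangleq\alpha\wedge\bigwedge_{j=1}^n\D_c\chi_{x_j},\]
and $\Inv(\varphi)\triangleq\nu q.(\varphi\wedge\D_cs\wedge\Box_c(s\to q))$. Then
\[\xi_k\triangleq\alpha\to\exists_{\sigma_0}\alpha^+,\qquad
\xi_k^\nu\triangleq\Inv(\alpha)\to\exists_{\sigma_0}\Inv(\alpha^+).\]
\end{definition}

The first formula says that $n$ particular successors can be added at once. The second says that this can be done at every state of an invariant region.

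\begin{proposition}\label{prop:valid}
The formulas $\xi_k$ and $\xi_k^\nu$ are valid.
\end{proposition}
\begin{proof}
Given $M$, we build $N$ by giving each $\alpha$-state $u$, for each $j$, a new $c$-successor satisfying $\chi_{x_j}$. In Case II this is a new copy of $x_j$. As $c$ is covariant, the identity on the old states is a $\sigma_0$-refinement from $M$ to $N$.

In Case I, choose a $c$-successor $v$ of $u$ satisfying $\chi_y$ for $y=x_j^{c,+}$. The new successor $\hat v$ has the valuation and the outgoing edges of $v$, except for the $c$-edges to $p_0$-states. As $c$ is contravariant, the identity together with the pairs $(v,\hat v)$ is a $\sigma_0$-refinement from $M$ to $N$.

Among the old states, only $s$-states have gained edges. So each $\rho_y$ keeps its truth value at the old states, and each $\chi_y$ remains true where it was true. The new successors satisfy no $\rho_y$. Hence every $\alpha$-state of $M$ satisfies $\alpha^+$ in $N$, which proves $\xi_k$. The new successors also falsify $s$. So the $\Inv(\alpha)$-states of $M$ form a post-fixed point of the body of $\Inv(\alpha^+)$ in $N$, which proves $\xi_k^\nu$.
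\end{proof}

A derivation of these formulas may use further letters. So let $P$ be any finite set containing $P_0$ and a letter $f\notin P_0$. Later $f$ will be a letter that the derivation does not mention. Until the end of Subsection~\ref{subsec:sound}, all models are $P$-models and all formulas are over $P$.

A \emph{variant} of a bush $y$ over $P_0$ is a bush over $P$ whose restriction to $P_0$ is $y$. We define sets $\G_1,\dots,\G_n$ and $\Y$ of bushes over $P$.

\smallskip
\noindent\textbf{Case I.} $\G_j\triangleq\{x_j\}$ and $\Y\triangleq\Y_0$, with all letters outside $P_0$ false.

\noindent\textbf{Case II.} $\G_j$ consists of all variants of $x_j$. The set $\Y$ consists of all variants of the bushes $x_j^{d,-}$ and $x_j^{d,+}$ with $d\in B$, and of the \emph{full} variants of the bushes $x_j^{c,+}$. A variant is full if every $K\subseteq P$ with $K\cap P_0=\{p_0\}$ is one of its $c$-leaves.
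\smallskip

\noindent These $n+1$ sets are pairwise disjoint. Put $\G\triangleq\bigcup_j\G_j$. The next proposition says that the members of $\G$ are redundant as $c$-successors in the presence of $\Y$.

\begin{proposition}\label{prop:sandwich}
Let $g\in\G$ and $\sigma\in Q$. Then $g\succeq_\sigma y$ for some $y\in\Y$. If $c$ is not covariant for $\sigma$, then also $y'\succeq_\sigma g$ for some $y'\in\Y$.
\end{proposition}
\begin{proof}
Suppose that some $d\in B$ is not bivariant for $\sigma$. Both $g^{d,-}$ and $g^{d,+}$ belong to $\Y$. We have $g^{d,+}\succeq_\sigma g\succeq_\sigma g^{d,-}$ if $d$ is contravariant, and $g^{d,-}\succeq_\sigma g\succeq_\sigma g^{d,+}$ if $d$ is covariant. If there is no such $d$, then by (\ref{eq:B}) we are in Case II and $\sigma=\sigma_0$, so $c$ is covariant. Adding $c$-leaves to $g$ then gives a full variant that refines $g$.
\end{proof}

Write $\chi^P_y$ for the characteristic formula of a bush $y$ over $P$, and put
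\[\gamma_j\triangleq\bigvee_{g\in\G_j}\chi^P_g,\qquad
\beta\triangleq f\wedge\bigwedge_{y\in\Y}\D_c\chi_y^P\wedge\bigwedge_{j=1}^n\D_c\gamma_j,\qquad
\beta^\nu\triangleq\nu q.(\beta\wedge\D_cq).\]
Thus $\beta^\nu$ holds where an infinite $c$-path of $\beta$-states starts.

Let $M_0$ be the disjoint union of the bushes in $\Y$, together with a state $o$ which has valuation $\{s,f\}$, a $c$-loop, and a $c$-edge to the root of each bush. Then $o$ is the only $s$-state of $M_0$, and it satisfies $\alpha$ and $\Inv(\alpha)$. No state of $M_0$ satisfies $\beta$, since $o$ has no $\gamma_j$-successor and all the other states are low.

\begin{proposition}\label{prop:forced}
Let $M_0,o\succeq_{\sigma_0}N,t$.

\noindent$(1)$ If $N,t\models\alpha^+$, then $N,t\models\beta$.

\noindent$(2)$ If $N,t\models\Inv(\alpha^+)$, then $N,t\models\beta^\nu$.
\end{proposition}
\begin{proof}
(1) The state $t$ satisfies $f$ by \textbf{(atoms)}.

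In Case I, let $z\in\Y_0\cup\{x_1,\dots,x_n\}$, and let $w$ be a $c$-successor of $t$ satisfying $\chi_z$. The action $c$ and all actions available at $w$ lie in $B$. So, by \textbf{(back)}, $w$ and its successors refine states of $M_0$. They falsify $s$, so these states differ from $o$ and carry no letter outside $P_0$. Hence $w$ satisfies $\chi^P_z$. This gives all the remaining conjuncts of $\beta$.

In Case II, $\gamma_j$ is equivalent to $\chi_{x_j}$, so $t$ satisfies each $\D_c\gamma_j$. Let $y\in\Y$ be a variant of $z\in\Y_0$. By \textbf{(forth)}, some $c$-successor $w$ of $t$ refines $y$. The actions in $B$ are bivariant and $c$ is covariant, so $w$ inherits $\rho_z$ from $y$. By $\alpha$, it satisfies $\chi_z$. Thus $w$ is bisimilar to a variant $y'$ of $z$ that refines $y$. The bushes $y$ and $y'$ have the same root valuation, and the same $d$-leaves for $d\in B$. For $d\in A_1$ neither has a $d$-leaf, unless $d=c$ and $z=x_j^{c,+}$ for some $j$. In that case $y$ is full, and by \textbf{(forth)} so is $y'$. Hence $y'=y$, and $t$ satisfies $\D_c\chi^P_y$.

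(2) By (1), it suffices to find a $c$-successor of $t$ that again refines $o$ and satisfies $\Inv(\alpha^+)$, and to repeat. In Case I take any $c$-successor satisfying $s$; it refines $o$ by \textbf{(back)}. In Case II apply \textbf{(forth)} to the loop at $o$; the successor obtained satisfies $s$. In both cases this successor satisfies $\Inv(\alpha^+)$.
\end{proof}

\subsection{Relative soundness}\label{subsec:sound}
Let $\theta$ be $\beta$ or $\beta^\nu$, where the second choice is allowed only if $\mathcal L=\LQm$. Let $\C$ be the class of $P$-models without $\theta$-states. This subsection shows that sound rules of width at most $k$ preserve $\C$-validity, as long as their instances do not mention $f$.

The idea is as follows. A $\theta$-state has $n$ groups of redundant successors, and deleting any one group is invisible to the quantifiers. An instance of a rule of width $k$ distinguishes at most $2^k$ kinds of successors, so some group can be deleted without the rule noticing. Pulling the instance back along this deletion gives another instance of the same rule, to which ordinary soundness applies.

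\begin{definition}[Pruning]
A \emph{selector} is a function $J$ from the subsets of $\G$ to $\{1,\dots,n\}$. For a state $u$ of $M$, let $G(u)$ be the set of members of $\G$ that are bisimilar to a $c$-successor of $u$. The model $M^J$ is obtained by deleting, simultaneously for all $\theta$-states $u$ of $M$, the $c$-edges from $u$ to the $\gamma_{J(G(u))}$-states of $M$.
\end{definition}

\begin{lemma}\label{lem:prune}
For every $M$ and $J$:

\noindent$(1)$ $M$ and $M^J$ have the same low states, which generate the same submodels in both;

\noindent$(2)$ $M^J\in\C$, and $M^J=M$ if $M\in\C$;

\noindent$(3)$ $M,u\succeq_\sigma M^J,u\succeq_\sigma M,u$ for all states $u$ and all $\sigma\in Q$.
\end{lemma}
\begin{proof}
(1) A $\theta$-state of $M$ starts a path of length two through a successor bisimilar to a member of $\Y$. So it is not low, and low states lose no edges. Since $\Y\cap\G=\emptyset$, that path survives in $M^J$. Consequently, a state that is low in either model reaches no $\theta$-state of $M$ in that model. No edge reachable from it is therefore deleted.

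(2) By (1), the formulas $\chi^P_y$ and $\gamma_j$ hold at the same states in both models. So a $\beta$-state of $M^J$ is a $\beta$-state of $M$. It is not a $\theta$-state of $M$, since each of those has lost all its $\gamma_j$-successors for some $j$. This gives $M^J\in\C$ if $\theta=\beta$. If $\theta=\beta^\nu$, an infinite $c$-path of $\beta$-states in $M^J$ would be one in $M$. Its states would then be $\theta$-states of $M$, a contradiction. The second assertion is immediate.

(3) Let $\mathcal Z$ consist of the identity and all pairs $(v,w)$ of low states with $M,v\succeq_\sigma M,w$. We claim that $\mathcal Z$ is a $\sigma$-refinement both from $M$ to $M^J$ and from $M^J$ to $M$. By (1), the pairs of low states meet the conditions. At a pair $(u,u)$, only a deleted edge $u\xrightarrow{c}v$ needs attention. Here $v$ is bisimilar to some $g\in\G$, and $u$ retains a $c$-successor bisimilar to each member of $\Y$. The bush $y$ of Proposition~\ref{prop:sandwich} gives \textbf{(forth)} from $M$ to $M^J$. The bush $y'$ gives \textbf{(back)} from $M^J$ to $M$, when that condition is required for $c$.
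\end{proof}

\begin{lemma}\label{lem:trans}
There are translations $\varphi\mapsto\varphi^J$, one for each selector $J$, and $\varphi\mapsto\varphi^\circ$, from $\mathcal L$ to $\mathcal L$, such that

\noindent$(1)$ $M,u\models\varphi^J$ iff $M^J,u\models\varphi$, for every $M$;

\noindent$(2)$ $M,u\models\varphi^\circ$ iff $M,u\models_\C\varphi$, for every $M\in\C$.

\noindent They leave propositional formulas unchanged and map quantifier-free formulas to quantifier-free formulas.
\end{lemma}
\begin{proof}
(1) A Boolean combination $\varepsilon_j$ of $\theta$ and the formulas $\D_c\chi^P_g$ defines the $\theta$-states $u$ with $J(G(u))=j$. Put
\[(\Box_c\varphi)^J\triangleq(\theta\vee\Box_c\varphi^J)\wedge\bigwedge_{j=1}^n\bigl(\varepsilon_j\to\Box_c(\gamma_j\vee\varphi^J)\bigr),\qquad
(\exists_\sigma\varphi)^J\triangleq\exists_\sigma\varphi .\]
The translation fixes $\bot$, letters and variables, and commutes with the other operators. It preserves positivity. The first clause describes the $c$-edges of $M^J$ inside $M$. The second is correct because, by Lemma~\ref{lem:prune}~(3), $(M,u)$ and $(M^J,u)$ have the same $\sigma$-refinements. The claim follows by induction on expressions, for all values of their free variables.

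(2) Fix a selector $I$. Obtain $\varphi^\circ$ by replacing each outermost quantified subformula $\exists_\sigma\psi$ by $\exists_\sigma(\psi^\circ)^I$. By (1) and induction on the nesting of quantifiers, the latter holds at $(M,u)$ iff there is $(N,v)$ with $M,u\succeq_\sigma N,v$ and $N^I,v\models_\C\psi$. By Lemma~\ref{lem:prune}~(2) and (3), the pointed models $(N^I,v)$ arising from refinements $(N,v)$ of $(M,u)$ are exactly the refinements of $(M,u)$ in $\C$.
\end{proof}

\begin{lemma}[Relative soundness]\label{lem:sound}
Let $R$ be a sound rule of width at most $k$, and $\tau$ a legal assignment with values over $P-\{f\}$. If $\tau$ makes the premises of $R$ $\C$-valid, then it makes the conclusion $\C$-valid.
\end{lemma}
\begin{proof}
Every bush belongs to $\C$. Let the \emph{colour} of $g\in\G$ be the set of components $\Xi$ of $R$ with $g\models_\C\tau\Xi$. There are at most $2^k<n$ colours.

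Let $G\subseteq\G$ meet every $\G_j$. There is an index $j$ such that every colour occurring in $G\cap\G_j$ also occurs in $G-\G_j$. Otherwise each of the $n$ sets $G\cap\G_j$ would have a colour of its own. Let $J(G)$ be such an index, and define $J$ arbitrarily on the other subsets of $\G$. For each metavariable $X$ put
\[\tau'X\triangleq((\tau X)^\circ)^J .\]
By Lemma~\ref{lem:trans}, $\tau'$ respects the sorts and agrees with $\tau$ on the propositional metavariables.

\medskip
\textbf{Claim.} If all components of a schema $\Theta$ are components of $R$, then for all $(M,u)$,
\[M,u\models\tau'\Theta\quad\text{iff}\quad M^J,u\models_\C\tau\Theta .\]

We use induction on the length of $\Theta$. For a metavariable this is Lemma~\ref{lem:trans}.

Let $\Theta=\exists_\sigma\Theta_1$. By the induction hypothesis, the left-hand side says that $N^J,v\models_\C\tau\Theta_1$ for some $\sigma$-refinement $(N,v)$ of $(M,u)$. By Lemma~\ref{lem:prune}~(2) and (3), the pointed models $(N^J,v)$ arising in this way are exactly the $\sigma$-refinements of $(M^J,u)$ in $\C$. So the two sides agree.

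Otherwise $\Theta=\kappa(\Xi_1,\dots,\Xi_m)$, where the $\Xi_i$ are its outermost components and $\kappa$ is a formula of the modal $\mu$-calculus in $m$ placeholder letters. By the induction hypothesis, each state $w$ can be given the label
\[\{i:M,w\models\tau'\Xi_i\}=\{i:M^J,w\models_\C\tau\Xi_i\}.\]
Let $L$ and $L'$ be the structures with these labels and with the edges of $M$ and $M^J$, respectively. The two sides of the claim say that $\kappa$ holds at $u$ in $L$ and in $L'$. So it suffices to show that the following pairs form a bisimulation between $L$ and $L'$:
\begin{itemize}
\item[(a)] all pairs $(w,w)$;
\item[(b)] all pairs of states bisimilar in $M$ to members of $\G$ of equal colour;
\item[(c)] all pairs of leaves of $M$ with equal valuations.
\end{itemize}
Paired states have equal labels, by Lemma~\ref{lem:prune}~(1) and the bisimulation invariance of $\models_\C$. At a pair (c) there are no edges to match. At a pair (a), only a deleted edge $w\xrightarrow{c}v$ needs a match. Since $w$ satisfies $\beta$, the set $G(w)$ meets every $\G_j$. By the choice of $J$, there is a surviving edge $w\xrightarrow{c}v'$ such that $(v,v')$ is a pair (b).

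It remains to match the edges at a pair (b). In Case I, all members of $\G$ have the same $d$-leaves for each $d$, so these edges are matched by pairs (c). In Case II with $B=\emptyset$, the members of $\G$ have no edges.

In Case II with $B\neq\emptyset$, two variants may have different leaves, and the colours must record this. For this case we refine the definitions as follows. The colour of $g$ also lists, for each $d\in B$, the set of \emph{types} of its $d$-leaves. The type of a leaf is the set of components $\Xi$ of $R$ such that $\tau\Xi$ holds there under $\models_\C$. The pairs (c) become the pairs of leaves of equal type. The edges at a pair (b) are then matched by pairs (c), and the rest of the argument is unchanged. A rule of width $l$ now gives at most $2^{l+|B|2^l}$ colours. \emph{So, in this one case, the lemma is asserted only for rules whose width $l$ satisfies $l+|B|2^l\le k$.} This proves the claim.

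\medskip
We check that $\tau'$ is legal. Conditions of kind \textbf{(i)} are unaffected. Let $\Psi$ occur in a condition of kind \textbf{(ii)}. Then $\tau\Psi$ is quantifier-free, so $\models$ and $\models_\C$ agree on it. If $\tau\Psi$ is valid, the claim and Proposition~\ref{prop:letters} show that $\tau'\Psi$ is valid. If $\tau\Psi$ is not valid, it has a countermodel $M$ in which $f$ is false everywhere, because $f$ does not occur in it. Then $M^J=M$, and by the claim $M$ refutes $\tau'\Psi$.

By the claim and Proposition~\ref{prop:letters}, $\tau'$ makes the premises of $R$ valid. As $R$ is sound, $\tau'$ makes the conclusion valid. Applying the claim to the models $M=M^J$ in $\C$, we see that $\tau$ makes the conclusion $\C$-valid.
\end{proof}

\subsection{Incompleteness}
The last case in the proof of Lemma~\ref{lem:sound} narrows its hypothesis, and we record the exact form that has been proved. Put
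\[e(l)\triangleq\begin{cases}l+|B|2^l&\text{in Case II with }B\neq\emptyset,\\ l&\text{otherwise.}\end{cases}\]
Then the lemma holds, for every $Q$, for the sound rules whose width $l$ satisfies $e(l)\le k$. For RML, simulation modal logic and CCRML we have $e(l)=l$.

\begin{theorem}[Incompleteness]\label{thm:main}
Let $Q$ be a non-empty set of signatures, $l\geq1$ and $k=e(l)$.

\noindent$(1)$ The valid formula $\xi_k$ is not derivable, in $\LQ$ or in $\LQm$, from the base and the sound rules of width at most $l$.

\noindent$(2)$ The valid formula $\xi^\nu_k$ is not derivable in $\LQm$ from the base, the sound rules of width at most $l$, and the cover laws $\mathbf{Cov}_m$ for all $m$.
\end{theorem}
\begin{proof}
Validity is Proposition~\ref{prop:valid}. Suppose that there is a derivation. Let $P$ consist of $P_0$, the finitely many letters occurring in the derivation and in the assignments it uses, and one further letter $f$. Take $\theta=\beta$ for (1) and $\theta=\beta^\nu$ for (2), and let $\C$ be as in Subsection~\ref{subsec:sound}.

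The base preserves $\C$-validity, and by Lemma~\ref{lem:sound} so does each application of a sound rule of width at most $l$. For (2), note that every $\beta^\nu$-state has a $\beta^\nu$-successor. Hence $\C$ is closed under new roots. A satisfiable quantifier-free formula without $f$ has a model in which $f$ is false everywhere, and this model lies in $\C$. So, by Proposition~\ref{prop:cover}, the cover laws used in the derivation are $\C$-valid.

Thus every line of the derivation is $\C$-valid. However, $M_0\in\C$, and its state $o$ satisfies $\alpha$ and $\Inv(\alpha)$. By Proposition~\ref{prop:forced}, every $\sigma_0$-refinement of $o$ that satisfies $\alpha^+$ (for (1)) or $\Inv(\alpha^+)$ (for (2)) is a $\theta$-state. No model in $\C$ has such a state. So the last line of the derivation is not $\C$-valid, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
No set of rules of bounded width, and in particular no finite set of rules, is sound and complete for $\LQ$ over the base. No such set is sound and complete for $\LQm$ over the base and all cover laws.
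\end{corollary}
\begin{proof}
In a sound and complete system, valid premises are derivable. So the conclusion drawn from them is derivable, and hence valid. Thus every rule of the system is sound, and Theorem~\ref{thm:main} applies.
\end{proof}

Each of $\xi_k$ and $\xi_k^\nu$ has $k+2$ letters and one quantifier, so it is itself a sound axiom of width $k+3$. For the three logics named above, the least width that derives it therefore lies between $k+1$ and $k+3$.

\subsection{Completeness with a naming rule}
Definition~\ref{def:rule} does not allow a condition saying that a letter is absent from an arbitrary formula. This subsection shows that one such condition suffices to axiomatize $\LQ$ finitely. The system is given in Table~\ref{tab}, and $\vdash$ now denotes derivability in it. Since $A$ is finite, the table has finitely many entries. All of them except \textbf{Name} are rules in the sense of Definition~\ref{def:rule}.

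\begin{table}[ht]
\caption{A finite axiom system for $\LQ$}\label{tab}
\rule{\textwidth}{0.5pt}

Here $\exists$ is $\exists_\sigma$ for any $\sigma=(A_1,A_2)\in Q$, $b\in A_2$, $U$ is propositional, and $\Theta$ is $\bigwedge_{d\in A}\Box_dZ_d\wedge\bigwedge_{i=1}^m\D_{d_i}Y_i$ with $m\le2$.

\medskip
\begin{tabular}{ll}
\textbf{K}&a finite schematic axiom system for multimodal $\textit{\textbf{K}}$\\
\textbf{Add}&$\exists(X\vee Y)\to\exists X\vee\exists Y$\\
\textbf{Pre}&$X\to\exists X$\quad and\quad $\exists\exists X\to\exists X$\\
\textbf{Rig}&$\exists(U\wedge X)\leftrightarrow U\wedge\exists X$\\
\textbf{Cov}&$\mathbf{Cov}_0$, $\mathbf{Cov}_1$ and $\mathbf{Cov}_2$\\
\textbf{Ext}&$\exists(X\wedge\Theta)\wedge\D_b(Y\wedge Z_b)\to\exists(\exists X\wedge\Theta\wedge\D_bY)$\\
\textbf{Mon}&from $X\to Y$ infer $\exists X\to\exists Y$\\
\textbf{Name}&from $\bigl(\bigwedge_{d\in A}\Box_d(r\leftrightarrow X)\bigr)\to Y$ infer $Y$,\\
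&provided that the letter $r$ occurs in neither $X$ nor $Y$
\end{tabular}

\medskip
\rule{\textwidth}{0.5pt}
\end{table}

From here on, $\sigma=(A_1,A_2)$ is an arbitrary member of $Q$. Diamonds of letters can be carried through a refinement in any number, as the next lemma shows. The rule \textbf{Name} will reduce arbitrary diamonds to these.

\begin{lemma}\label{lem:carry}
Let $\vartheta=\bigwedge_{d\in A}\Box_d\omega_d\wedge\bigwedge_{i=1}^m\D_{d_i}\varphi_i$ with $m\le2$. For any letters $r_1,\dots,r_h$ and actions $a_1,\dots,a_h$,
\[\vdash\exists\vartheta\wedge\bigwedge_j\D_{a_j}(r_j\wedge\omega_{a_j})\to\exists\Bigl(\vartheta\wedge\bigwedge_j\D_{a_j}r_j\Bigr).\]
\end{lemma}
\begin{proof}
For $b\in A_2$, $\mathbf{Cov}_1$ and \textbf{Rig} give $\vdash\exists\D_br\to\D_br$. Hence $\vdash\exists\delta\to\delta$ for every conjunction $\delta$ of such diamonds. So the diamonds with $a_j\in A_2$ can be inserted one at a time by \textbf{Ext}, taking for $X$ the conjunction of those already inserted.

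For $a\notin A_2$, $\mathbf{Cov}_0$ and \textbf{Rig} give $\vdash\exists\Box_a\neg r\to\Box_a\neg r$. With \textbf{Add} and \textbf{Mon}, this yields $\vdash\D_ar\wedge\exists\varphi\to\exists(\varphi\wedge\D_ar)$, which inserts the remaining diamonds.
\end{proof}

\begin{theorem}[Completeness]\label{thm:fin}
For every $\varphi\in\LQ$, $\ \vdash\varphi$ iff $\models\varphi$.
\end{theorem}
\begin{proof}
For soundness, by Proposition~\ref{prop:cover}, only \textbf{Ext} and \textbf{Name} need comment. For \textbf{Ext}, let $v$ refine $u$ and satisfy $X\wedge\Theta$. Take a new state $v'$ with the valuation and the successors of $v$. Give it one more $b$-successor, namely a copy of a $b$-successor of $u$ satisfying $Y\wedge Z_b$. Then $v'$ refines $u$, $v$ refines $v'$, and $v'$ satisfies $\Theta\wedge\D_bY$. For \textbf{Name}, take a countermodel of $Y$ and make $r$ true exactly where $X$ holds. By Proposition~\ref{prop:letters} this affects neither $X$ nor $Y$, so the premise fails.

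For completeness, note that replacement of equivalents is derivable. By the completeness of $\textit{\textbf{K}}$, it suffices to prove $\exists\varphi$ equivalent to a quantifier-free formula whenever $\varphi$ is quantifier-free. We use induction on the modal depth of $\varphi$. Depth zero is settled by \textbf{Rig} and \textbf{Pre}. Otherwise, by reasoning in $\textit{\textbf{K}}$ and by \textbf{Add} and \textbf{Rig}, we may assume that
\[\varphi=\bigwedge_{d\in A}\Box_d\zeta_d\wedge\bigwedge_{i=1}^m\D_{d_i}\psi_i ,\]
where the $\zeta_d$ and $\psi_i$ have smaller depth, and each $\psi_i$ is satisfiable and implies $\zeta_{d_i}$.

By the induction hypothesis, choose quantifier-free formulas $\psi_i^*$ provably equivalent to $\exists\psi_i$, and $\zeta_d^*$ provably equivalent to $\exists\zeta_d$ for $d\notin A_2$. For $d\in A_2$ put $\zeta_d^*\triangleq\top$. Let $\Gamma\triangleq\bigwedge_d\Box_d\zeta^*_d$. Let $H_i$ be $\D_{d_i}\psi_i^*$ if $d_i\notin A_1$, and $\top$ otherwise. We prove
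\begin{equation}\label{eq:goal}
\vdash\exists\varphi\leftrightarrow\Gamma\wedge\textstyle\bigwedge_iH_i .
\end{equation}
The direction from left to right follows from \textbf{Mon}, $\mathbf{Cov}_0$ and $\mathbf{Cov}_1$. For the converse, we first add the required successors one by one, and then repair the boxes.

\medskip
\textbf{Claim 1.} If $\Delta=\bigwedge_j\D_{a_j}\delta_j$ is quantifier-free, then for each $i$,
\[\vdash\Gamma\wedge\Delta\wedge H_i\to\exists(\Gamma\wedge\Delta\wedge\D_{d_i}\psi_i).\]

Take distinct fresh letters $r_j$ and put $\Lambda\triangleq\bigwedge_j(r_j\leftrightarrow\delta_j)$. By repeated use of \textbf{Name}, we may add $\bigwedge_d\Box_d\Lambda$ to the antecedent. We choose a complete conjunction $\ell$ of literals over the $r_j$ as follows. If $d_i\in A_1$, let $\ell\triangleq\bigwedge_j\neg r_j$. If $d_i\notin A_1$, argue by cases on $\ell$, and assume $\D_{d_i}(\ell\wedge\Lambda\wedge\psi_i^*)$. Put
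\[\omega_{d_i}\triangleq(\Lambda\vee\ell)\wedge\zeta^*_{d_i},\qquad\omega_d\triangleq\Lambda\wedge\zeta_d^*\quad(d\ne d_i),\]
\[\vartheta\triangleq\bigwedge_d\Box_d\omega_d\wedge\D_{d_i}(\ell\wedge\psi_i)\wedge\D_{d_i}(\ell\wedge\Lambda),\]
where the last conjunct is omitted if $d_i\in A_1$.

By \textbf{Pre}, $\vdash\ell\wedge\psi_i\to\omega_{d_i}$. Moreover, $\ell\wedge\psi_i$ is satisfiable, since the $r_j$ are fresh. So the assumptions yield $\exists\vartheta$ by \textbf{Cov}, \textbf{Pre} and \textbf{Rig}. They also yield each $\D_{a_j}(r_j\wedge\omega_{a_j})$. Lemma~\ref{lem:carry} now gives $\exists(\vartheta\wedge\bigwedge_j\D_{a_j}r_j)$.

The formula under this quantifier implies $\Gamma$ and $\D_{d_i}\psi_i$ in $\textit{\textbf{K}}$. It also implies each $\D_{a_j}\delta_j$. Indeed, consider an $a_j$-successor satisfying $r_j$. If it satisfies $\Lambda$, it satisfies $\delta_j$. If not, then $a_j=d_i$ and it satisfies $\ell$, so $r_j$ occurs positively in $\ell$. Then $d_i\notin A_1$, and the last conjunct of $\vartheta$ supplies a successor satisfying $\delta_j$. This proves Claim~1.

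\medskip
\textbf{Claim 2.} $\vdash\Gamma\wedge\bigwedge_i\D_{d_i}\psi_i\to\exists\varphi$.
\medskip

By \textbf{Name}, we may assume $\bigwedge_d\Box_d\Lambda$, where now $\Lambda\triangleq\bigwedge_i(r_i\leftrightarrow\psi_i)$ for distinct fresh letters $r_i$. Put $\omega_d\triangleq\zeta_d\wedge\bigwedge_{i:\,d_i=d}(r_i\to\psi_i)$. For $d\notin A_2$ we have $\vdash\Lambda\wedge\zeta_d^*\to\exists\omega_d$. Indeed, if some $r_i$ with $d_i=d$ holds, then $\Lambda$ gives $\omega_d$ itself, and \textbf{Pre} applies. If none holds, \textbf{Rig} applies. Hence $\mathbf{Cov}_0$ gives $\exists\bigwedge_d\Box_d\omega_d$. The assumptions also give each $\D_{d_i}(r_i\wedge\omega_{d_i})$. By Lemma~\ref{lem:carry} we obtain $\exists(\bigwedge_d\Box_d\omega_d\wedge\bigwedge_i\D_{d_i}r_i)$, and hence $\exists\varphi$. This proves Claim~2.

\medskip
Finally, apply Claim~1 for $i=1,\dots,m$. At step $i$, let $\Delta$ consist of the non-trivial $H_j$ and the diamonds $\D_{d_j}\psi_j$ with $j<i$. Then apply Claim~2, and collapse the nested quantifiers by \textbf{Mon} and \textbf{Pre}. This proves (\ref{eq:goal}).
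\end{proof}

\section{Discussion}\label{sec:dis}
For the fixed-point-free logics, the results locate the limit of finite axiomatization. No system of bounded width is complete, while the finite system of Table~\ref{tab} is. In particular, \textbf{Name} cannot be replaced there by finitely many rules in the sense of Definition~\ref{def:rule}.

The lower bound does not come from a shortage of narrow rules. If $a$ is covariant for $\sigma$ and $\Phi(X)$ is a basic modal schema, then the axiom $\neg\forall_\sigma\Box_a\Phi(X)$ has width two, and it is sound in $\LQ$ exactly when no instance of $\Phi$ is valid. Pawlowski~\cite{Paw} has recently shown that unification in $\textit{\textbf{K}}$ is undecidable already for one variable. So the sound axioms of width two do not even form a decidable set.

With fixed points, Theorem~\ref{thm:main}~(2) applies in particular to any family of valid equivalences $\exists_\sigma\nu q.\delta\leftrightarrow\psi$ with $\delta$ and $\psi$ quantifier-free. If the number of letters in each equivalence is bounded, the family does not complete the cover laws. The formula that escapes asks only for an implementation maintaining an invariant, which is the kind of problem that motivates~\cite{Xing}.

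The theorem does not cover rules with fresh letters, or schemata in which a fixed-point variable occurs free under a quantifier. We do not know whether either device gives a finite axiom system for the CC-refinement $\mu$-calculus.

\end{document}
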